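# HSS Preconditioner with a Complex Parameter: Sharp Worst-Case GMRES Exponents for Sectorial Linear Systems

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $A=H+iK$, where $H$ is Hermitian positive definite with condition number at most $\kappa$, and $m_1H\le K\le m_2H$ for fixed $0<m_1\le m_2$. The matrices $H$ and $K$ need not commute. We study GMRES with the Hermitian and skew-Hermitian splitting (HSS) preconditioner when the parameter has a fixed phase $\theta\in[0,\pi/2]$ and the best modulus. We prove that, as $\kappa\to\infty$, the worst-case number of steps per digit has exact order $\kappa^{\gamma(\theta)}$, and we find $\gamma(\theta)\in[1/4,1/2)$ in closed form. The exponent is largest for real and purely imaginary parameters. Its unique minimizer is $\theta=\pi/4$, whichever of $H$ and $K$ dominates. The minimum is also the exact exponent of the modified HSS preconditioner. For a standard complex symmetric model problem with mesh size $h$, the phase $\pi/4$ reduces the worst-case step count from order $h^{-1/3}$ to order $h^{-1/4}$.

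*Mathematics subject classification:* 65F08, 65F10, 15A60.

*Key words:* HSS preconditioner, Complex parameter, GMRES, Numerical range, Sectorial matrix.

## 1. Introduction

Consider the complex linear system
$$Ax=f,\qquad A=H+S,\qquad S=iK, \tag{1.1}$$
where $H$ and $K$ are Hermitian. The HSS iteration of Bai, Golub and Ng [4] alternates solves with $\alpha I+H$ and $\alpha I+S$, where $\alpha>0$. Gu [14] allowed $\alpha$ to be complex and proved the following bound, in which $\Lambda(\cdot)$ denotes the spectrum.

**Theorem 1.1** ([14]). *If $H>0$, $K\ge0$, $\operatorname{Re}\alpha>0$ and $\operatorname{Im}\alpha\ge0$, then the spectral radius of the HSS iteration matrix is at most*
$$\max_{\lambda\in\Lambda(H)}\left|\frac{\alpha-\lambda}{\alpha+\lambda}\right|\ \max_{\tau\in\Lambda(K)}\left|\frac{\alpha-i\tau}{\alpha+i\tau}\right|<1 .$$

Gu chose $\alpha$ by approximately minimizing this bound. With that choice, GMRES preconditioned by $(\alpha I+H)(\alpha I+S)$ took fewer steps than with the usual real parameter [14, Table 4.5]. Theorem 1.1 gives limited information about this gain, for three reasons.

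(1) On the matrices studied below, the stationary iteration needs order $\sqrt\kappa$ steps per digit in the worst case, where $\kappa$ is the condition number of $H$. The phase of $\alpha$ affects only the constant.

(2) GMRES responds to the shape of the spectrum near the origin, which a spectral radius does not record.

(3) When $H$ and $K$ do not commute, the preconditioned matrix is in general not normal, so its eigenvalues alone do not bound the residuals.

We therefore ask whether the phase of $\alpha$ changes the *order* of the GMRES step count, and which phase is best.

To our knowledge, the general bounds available for these matrices, with either the HSS or the modified HSS (MHSS) preconditioner, are the $O(\sqrt\kappa)$ bounds inherited from the stationary iterations [2,4,14]. The influence of angles on Krylov methods is classical in potential theory [5,10]. Chen, Epperly, Mahoney, Meyer and Urschel [7] recently showed that normal systems with condition number $\kappa$, whose spectrum avoids a sector of fixed angle $\vartheta$, require order $\kappa^{\pi/\vartheta}$ matrix-vector products per digit. Conformal mapping estimates for GMRES have been applied to optimized Schwarz methods [12]. For GMRES-accelerated ADMM, a $\kappa^{1/4}$ law is known under additional spectral assumptions [18].

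In this paper we fix $0<m_1\le m_2$ and consider the class $\mathcal A$ of matrices (1.1), of any order, with
$$0<\lambda_{\min}I\le H\le\lambda_{\max}I,\qquad m_1H\le K\le m_2H. \tag{1.2}$$
We put $\kappa=\lambda_{\max}/\lambda_{\min}$. The second condition says that the numerical range $W(A)$ lies in a fixed sector inside the first quadrant. For $0\le\theta\le\pi/2$, define $\Theta=\Theta(\theta)\in[0,\pi)$ by
$$\cos\Theta=\frac{(1+m_1m_2)\sin2\theta-m_1-m_2+2\mu}{\sqrt{(1+m_1^2)(1+m_2^2)}},\qquad 
\mu=\min_{m_1\le m\le m_2}\Big(m\cos^2\theta+\frac{m_1m_2}{m}\sin^2\theta\Big). \tag{1.3}$$
We prove that, for $\arg\alpha=\theta$ and the best $|\alpha|$, the worst-case number of GMRES steps per digit over $\mathcal A$ has exact order
$$\kappa^{\gamma(\theta)},\qquad \gamma(\theta)=\frac{\pi}{4\pi-2\Theta(\theta)}<\frac12 . \tag{1.4}$$
The unique best phase is $\pi/4$. If $m_1=m_2$, then $\gamma(0)=1/3$ and $\gamma(\pi/4)=1/4$. We also find the exponent for commuting $H$ and $K$, and show that it is smaller than (1.4) exactly when $m_1/m_2<\tan^2\theta<m_2/m_1$.

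Section 2 contains the main step, a sharp sector bound for the preconditioned matrix. Section 3 derives matching bounds for GMRES. Section 4 comments on implementation, and Section 5 treats the model problem of [1,2,14].

## 2. HSS Preconditioner with Complex Parameter

To cover HSS and MHSS together, we use
$$P=(\alpha_1I+H)(\alpha_2I+S),\qquad \alpha_j=re^{i\theta_j},\quad r>0,\quad 0\le\theta_1\le\theta_2\le\frac\pi2, \tag{2.1}$$
and put $\theta=(\theta_1+\theta_2)/2$ and $\alpha=re^{i\theta}$. The HSS preconditioner is the case $\theta_1=\theta_2$. The case $\theta_1=0$, $\theta_2=\pi/2$ gives $P=i(rI+H)(rI+K)$, which is the MHSS preconditioner up to a scalar factor.

The split preconditioned matrix and its inverse are
$$B=\alpha(\alpha_1I+H)^{-1}A(\alpha_2I+S)^{-1},\qquad N=B^{-1}.$$

Norms are Euclidean. The letters $c,C$ denote positive constants that depend only on $m_1,m_2,\theta_1,\theta_2$ and on other quantities declared fixed. They never depend on the order of $A$, the step number, $r$, $\lambda_{\min}$ or $\lambda_{\max}$. The same convention applies to $O(\cdot)$ and $\asymp$. We write
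$$\Sigma(\phi,\Phi)=\{te^{i\omega}:\ t\ge0,\ |\omega-\phi|\le\Phi/2\},$$
$$\varphi_j=\arctan m_j,\quad \Delta=\varphi_2-\varphi_1,\quad \sigma=\varphi_1+\varphi_2,\quad \beta=\frac\pi4-\frac\sigma2,\quad \Theta_0=\Delta+\Big|2\theta-\frac\pi2\Big|,$$
$$J=(1+im_1)(1+im_2)=|J|e^{i\sigma}.$$
Note that $|J|\cos\Delta=1+m_1m_2$ and $|J|\sin\Delta=m_2-m_1$.

**Lemma 2.1.** *The angle $\Theta(\theta)$ is well defined, symmetric about $\pi/4$, and strictly decreasing on $[0,\pi/4]$. Moreover,*
$$\Theta_0\le\Theta\le\Theta(0)=\frac\pi2+\Delta<\pi,$$
*and $\Theta>\Theta_0$ if and only if $m_1/m_2<\tan^2\theta<m_2/m_1$.*

*Proof.* The substitution $m\mapsto m_1m_2/m$ shows that $\mu$ is symmetric about $\theta=\pi/4$. As a minimum of affine functions of $\cos^2\theta$, it is concave in $\cos^2\theta$. Hence it is nondecreasing for $0\le\theta\le\pi/4$. On this interval the quotient in (1.3) therefore increases strictly from the value $-\sin\Delta$.

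The smaller endpoint value of the function minimized in (1.3) is $\frac12\big(m_1+m_2-(m_2-m_1)|\cos2\theta|\big)$. Substituting it for $\mu$ turns the quotient into $\cos\Theta_0$. Finally, $\mu$ is strictly below this value exactly when the stationary point $\sqrt{m_1m_2}\tan\theta$ lies in $(m_1,m_2)$. □

Fix a sign $\varsigma=\pm1$ and put
$$\psi=\frac\pi4+\frac\sigma2-\varsigma\frac\Theta2,\qquad \Pi=\{z:\ \varsigma\operatorname{Im}(e^{-i\psi}Jz)\ge0\}.$$
If $\Theta>0$, the half-planes $\Pi$ for the two signs intersect in $\Sigma(\beta,\Theta)$. Define
$$a_1(m)=e^{i\theta}(1+im),\qquad a_2(m)=e^{-i\theta}(im-m_1m_2),\qquad \ell_j(m)=\varsigma\operatorname{Im}\big(e^{-i\psi}a_j(m)\big).$$

**Lemma 2.2.** *We have $0<\psi<\pi$. For $m_1\le m\le m_2$, we have $\operatorname{Im}a_j(m)>0$, $\ell_j(m)\ge0$, and*
$$\ell_1(m)\ell_2(m)\ge(m-m_1)(m_2-m)\sin^2\psi. \tag{2.2}$$
*Equality holds in (2.2) at the minimizer $m_*$ in (1.3).*

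*Proof.* Lemma 2.1 gives $\varphi_1\le\psi\le\pi/2+\varphi_2$. The arguments of $a_1$ and $a_2$ lie in $\theta+[\varphi_1,\varphi_2]$ and $\pi/2-\theta+[\varphi_1,\varphi_2]$, respectively. They thus lie in $(0,\pi)$, and within $\Theta_0/2\le\Theta/2$ of $\pi/4+\sigma/2$. This proves the assertions on signs.

Next,
$$\ell_1\ell_2=\big[\sin(\theta-\psi)+m\cos(\theta-\psi)\big]\big[m_1m_2\sin(\theta+\psi)+m\cos(\theta+\psi)\big].$$
On expanding, the left side of (2.2) minus the right side equals
$$m^2\cos^2\theta+m_1m_2\sin^2\theta+\frac m2\big[(1+m_1m_2)\sin2\theta-m_1-m_2-|J|\sin(2\psi-\sigma)\big].$$
Since $\sin(2\psi-\sigma)=\cos\Theta$, the bracket equals $-2\mu$. The definition of $\mu$ finishes the proof. □

The matrix
$$R=(I+iH^{-1/2}KH^{-1/2})^{-1}=H^{1/2}A^{-1}H^{1/2}$$
is normal, with spectrum on the circular arc $\Gamma=\{(1+im)^{-1}:m_1\le m\le m_2\}$. It need not commute with $H$. We handle this by enclosing its spectrum in discs, an idea that goes back to Wielandt [17]. Inequality (2.2) provides the right disc.

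**Lemma 2.3.** *There is a closed disc $\Omega\supset\Gamma$ such that $e^{i\theta}\xi\in\Pi$ and $e^{-i\theta}(1-\xi)\in\Pi$ for every $\xi\in\Omega$.*

*Proof.* Let $m_0=(m_1+m_2)/2$ and $d=(m_2-m_1)/2$. Introduce the coordinate $w=J\xi-1-im_0$, in which the endpoints of $\Gamma$ are $\pm id$. Then
$$Je^{i\theta}\xi=a_1(m_0)+e^{i\theta}w,\qquad Je^{-i\theta}(1-\xi)=a_2(m_0)-e^{-i\theta}w .$$
We seek $\Omega$ in the form $|w-y|\le\sqrt{y^2+d^2}$ with $y$ real. Define real numbers $L_j,q_j,s_j$ by
$$L_j=\ell_j(m_0),\qquad q_1+is_1=\varsigma e^{i(\theta-\psi)},\qquad q_2+is_2=\varsigma e^{i(\theta+\psi)}.$$
Then $\ell_j(m)=L_j+q_j(m-m_0)$, and the two required inclusions read
$$L_j+s_jy\ge\sqrt{y^2+d^2},\qquad j=1,2. \tag{2.3}$$

For $0\le t\le1$, let $(L,q,s)=t(L_1,q_1,s_1)+(1-t)(L_2,q_2,s_2)$. Lemma 2.2 at $m=m_0+d\cos\omega$ and the arithmetic-geometric mean inequality give
$$L+qd\cos\omega\ge2\sqrt{t(1-t)}\;d\,|\sin\omega|\sin\psi .$$
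Optimizing over $\omega$, and using $q^2+s^2=1-4t(1-t)\sin^2\psi$, we obtain
$$L\ge d\sqrt{q^2+4t(1-t)\sin^2\psi}=d\sqrt{1-s^2}.$$

Thus the segment from $(s_1,L_1)$ to $(s_2,L_2)$ misses the open convex set $\{(s,L):|s|<1,\ L<d\sqrt{1-s^2}\}$. Some line separates them. This line is not vertical, because $|s|<1$ at $t=1/2$. So, for some real $y$, the function $L+sy$ on the segment is at least its supremum over the open set. That supremum is $\sqrt{y^2+d^2}$, which proves (2.3).

It remains to show that $\Gamma\subset\Omega$. Put $y_0=-(1+m_1m_2)/2$. The arc consists of the points $w=y_0+\frac12|J|e^{i\omega}$ with $|\omega|\le\Delta$. On it,
$$\operatorname{Re}w\ge0,\qquad |w|^2-2y_0\operatorname{Re}w=d^2.$$
Since $\Omega$ is given by $|w|^2-2y\operatorname{Re}w\le d^2$, it suffices to show that $x=y-y_0\ge0$. Averaging the two inequalities (2.3) gives
$$\sqrt{\tfrac14|J|^2+x^2+2xy_0}\ \le\ \varsigma\operatorname{Im}\Big[e^{-i\psi}\big(\tfrac12J\cos\theta+ix\sin\theta\big)\Big]\ \le\ \sqrt{\tfrac14|J|^2+x^2}.$$
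As $y_0<0$, we conclude that $x\ge0$. □

**Theorem 2.1.** *There are constants $C$ and $\zeta\in\mathbb C$ such that, for every $A\in\mathcal A$ and $r>0$, some matrix $D$ with $\|D\|\|D^{-1}\|\le C$ satisfies*
$$W(D^{-1}ND+\zeta I)\subset\Sigma(\beta,\Theta). \tag{2.4}$$
*Suppose in addition that, for a fixed $M$,*
$$\|A^{-1}H\|\le M,\qquad \|HA^{-1}\|\le M. \tag{2.5}$$
*Then (2.4) holds with $D=I$ and with $\Theta_0$ in place of $\Theta$. Condition (2.5) holds with $M=1$ when $HK=KH$.*

*Proof.* We begin with the second assertion. Expansion gives
$$N=\alpha H^{-1/2}RH^{-1/2}+\alpha^{-1}H^{1/2}(I-R)H^{1/2}+\alpha^{-1}\big[\alpha_2A^{-1}H+\alpha_1(I-HA^{-1})\big].$$
The quadratic forms of the first two terms have arguments in $\theta-[\varphi_1,\varphi_2]$ and $\pi/2-\theta-[\varphi_1,\varphi_2]$. Hence their sum lies in $\Sigma(\beta,\Theta_0)$. If $m_1=m_2$, the last term is a fixed multiple of $I$, and we choose $\zeta$ to cancel it. If $m_1<m_2$, then $\Theta_0>0$ and the last term is bounded by (2.5), so a large multiple of $e^{i\beta}$ serves as $\zeta$. The claim about commuting matrices follows by simultaneous diagonalization.

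For the first assertion we may now assume $m_1<m_2$. Suppose that $\theta_2>0$. Let $D$ be the function of $H$ corresponding to
$$\lambda\mapsto\left|\frac{\alpha_2-\lambda}{\alpha_1+\lambda}\right|^{1/2}.$$
A similar scaling is used for real Robin parameters in [8]. The eigenvalues of $D^2$ lie in $[\sin(\theta_2/2),1]$. Put $G(\lambda)=(\alpha_2-\lambda)(\alpha_1+\lambda)/(\alpha\lambda)$. From $S=A-H$ we obtain
$$\alpha N=(\alpha_2I-H)H^{-1/2}RH^{-1/2}(\alpha_1I+H)+\alpha_1I+H. \tag{2.6}$$
Consequently,
$$D^{-1}ND=G_1RG_2+\alpha^{-1}(\alpha_1I+H),$$
where $G_1,G_2$ are functions of $H$ with $G_1G_2=G(H)$ and $G_1G_1^*=G_2^*G_2=|G|(H)$.

Let the disc $\Omega$ of Lemma 2.3 have centre $\xi_0$ and radius $\varrho$. Since $R$ is normal, $\|R-\xi_0I\|\le\varrho$. Thus
$$|x^*G_1(R-\xi_0I)G_2x|\le\varrho\,x^*|G|(H)x. \tag{2.7}$$
Write $\Pi=\{z:\operatorname{Re}(\omega z)\ge0\}$ with $|\omega|=1$, and set
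$$u(\lambda,\xi)=\xi G(\lambda)+\frac{\alpha_1+\lambda}{\alpha}
=\frac r\lambda e^{i\theta}\xi+\frac\lambda re^{-i\theta}(1-\xi)+\frac{(1-\xi)\alpha_1+\xi\alpha_2}{\alpha}.$$
For $\xi\in\Omega$, the first two terms on the right lie in $\Pi$ and the third is bounded. By (2.7), every unit vector $x$ satisfies
$$\begin{aligned}
\operatorname{Re}(\omega\,x^*D^{-1}NDx)&\ge\min_{\lambda\in\Lambda(H)}\big[\operatorname{Re}(\omega u(\lambda,\xi_0))-\varrho|G(\lambda)|\big]\\
&=\min_{\lambda\in\Lambda(H)}\ \min_{\xi\in\Omega}\operatorname{Re}(\omega u(\lambda,\xi))\ge-C .
\end{aligned}$$
This holds for both signs $\varsigma$, with the same $D$. As $e^{i\beta}$ is interior to both half-planes, (2.4) follows with $\zeta$ a large multiple of $e^{i\beta}$.

Finally, let $\theta_2=0$. Apply the case just proved to $iA^*=K+iH$, with both parameters equal to $ir$. This replaces $N$ by $N^*$ and $\beta$ by $-\beta$, and leaves $\Theta=\pi/2+\Delta$ unchanged. Taking adjoints gives (2.4). □

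Next we show that eigenvalues of $2\times2$ examples approach both boundary directions of the sector.

**Theorem 2.2.** *For each sign $\varsigma$ there are constants $x_1,x_2,s_0>0$ with the following property. For $r>0$ and $0<s\le s_0$, there is a complex symmetric matrix $H+iK$ with*
$$H=r\operatorname{diag}\big(x_1s,\ (x_2s)^{-1}\big),\qquad m_1H\le K\le m_2H,$$
*for which $B$ has an eigenvalue $z_\varsigma(s)$, continuous in $s$, satisfying*
$$z_\varsigma(s)=s|J|\,e^{i(-\beta+\varsigma\Theta/2)}\big(1+O(\sqrt s)\big). \tag{2.8}$$

*Proof.* Put $a_j=a_j(m_*)$, $x_j=\operatorname{Im}a_j/\sin\psi$ and $\chi=\sqrt{(m_*-m_1)(m_2-m_*)}$. Then $x_j>0$ and $a_j-x_je^{i\psi}=-\varsigma\ell_j(m_*)/\sin\psi$. Equality in (2.2) gives
$$(a_1-x_1e^{i\psi})(a_2-x_2e^{i\psi})=\chi^2. \tag{2.9}$$
Take
$$K=H^{1/2}\begin{pmatrix}m_1+m_2-m_*&\chi\\ \chi&m_*\end{pmatrix}H^{1/2}.$$
The middle matrix has eigenvalues $m_1$ and $m_2$. By (2.6), $N$ is similar to
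$$G(H)R+\alpha^{-1}(\alpha_1I+H)=\alpha H^{-1}R+\alpha^{-1}H(I-R)+O(1).$$
Computing $R$, we find that $sJN$ is similar to
$$\begin{pmatrix}x_1&0\\0&x_2\end{pmatrix}^{-1}\begin{pmatrix}a_1&-i\chi e^{i\theta}\\ i\chi e^{-i\theta}&a_2\end{pmatrix}+O(s).$$
By (2.9), the leading term has the eigenvalue $e^{i\psi}$. The quadratic formula gives a continuous eigenvalue branch $e^{i\psi}+O(\sqrt s)$ of $sJN$. Inverting it gives (2.8). □

## 3. Convergence of the Preconditioned GMRES Method

Let $\mathcal P_k$ be the set of polynomials of degree at most $k$ with $p(0)=1$. The worst relative residual after $k$ steps of full GMRES applied to $B$ is
$$\eta_k(A,r)=\max_{\|v\|=1}\ \min_{p\in\mathcal P_k}\|p(B)v\|.$$
Besides the exponent $\gamma$ in (1.4), we use
$$\gamma_0=\frac{\pi}{4\pi-2\Theta_0},\qquad \gamma_1=\frac{\pi}{4\pi-|4\theta-\pi|}.$$

For a compact set $E$, let $\delta_k(E)=\min_{p\in\mathcal P_k}\max_E|p|$, and let $g_E$ be its Green function with pole at infinity. Standard facts on Green functions and capacity can be found in [16]. We also need three known results.

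- If $E$ is convex, has more than one point and excludes $0$, then $\delta_k(E)\le3e^{-kg_E(0)}$ [5].
- For every square matrix $X$ and polynomial $q$, $\|q(X)\|\le(1+\sqrt2)\max_{W(X)}|q|$ [9].
- By Kolmogorov's criterion for best approximation, there are finitely many $z_j\in E$ and weights $w_j\ge0$ with sum $1$ such that
$$\sum_jw_j|p(z_j)|^2\ge\delta_k(E)^2\quad\text{for all }p\in\mathcal P_k. \tag{3.1}$$
See [11] for the corresponding statement about GMRES.

**Lemma 3.1.** *Fix $0\le\Phi<\pi$, $|\phi|<\pi/2$, $M\ge1$, and a function $F$ analytic near the closed unit disc with $F(1)=0$. Put $\nu=\pi/(2\pi-\Phi)$, and for $0<\epsilon\le1$ let*
$$E=\{z:\ |z|\le M,\ \operatorname{Re}z\ge\epsilon/M,\ \operatorname{dist}(z,\Sigma(\phi,\Phi))\le M\epsilon\}.$$
*If $\|T\|\le1$, $\|D\|\|D^{-1}\|\le M$ and $W(D^{-1}F(T)D)\subset E$, then*
$$\min_{p\in\mathcal P_k}\|p(I-T)\|\le2\exp(-ck\epsilon^\nu).$$

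*Proof.* Enlarge $M$ so that the convex set $E$ contains the segment $e^{i\phi}[1,2]$. We first show that
$$g_E(0)\ge c\epsilon^\nu. \tag{3.2}$$
For $\epsilon$ bounded away from zero this follows from monotonicity of the Green function, so let $\epsilon$ be small.

If $\Phi>0$, then $E\subset E_0-C_1\epsilon e^{i\phi}$ for a constant $C_1$ and a fixed truncation $E_0$ of $\Sigma(\phi,\Phi)$. The exterior angle of $E_0$ at $0$ is $\pi/\nu$. Opening this angle by a power map shows that $g_{E_0}(-te^{i\phi})\ge ct^\nu$ for $0<t\le1$. Hence $g_E(-(C_1+1)\epsilon e^{i\phi})\ge c\epsilon^\nu$.

If $\Phi=0$, take $E_0=e^{i\phi}[0,M]$. The explicit Green function of a segment satisfies $g_{E_0}\le C\sqrt\epsilon$ on $E$, and $g_{E_0}(-te^{i\phi})\ge c\sqrt t$ for $0<t\le1$. The maximum principle gives $g_E\ge g_{E_0}-C\sqrt\epsilon$. Hence $g_E(-C_1\epsilon e^{i\phi})\ge c\sqrt\epsilon$ for a large constant $C_1$.

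In both cases, Harnack's inequality in the half-plane $\operatorname{Re}z<\epsilon/M$ gives (3.2).

By (3.2) and [5], there are $j\le C\epsilon^{-\nu}$ and $q\in\mathcal P_j$ with $\max_E|q|\le1/(12M)$. By [9], $\|q(F(T))\|\le1/4$.

Since $|q|\le1$ on a fixed segment, the Bernstein–Walsh inequality bounds $|q\circ F|$ by $C^j$ on a fixed disc of radius greater than one. So, for a large constant integer $L$, the Taylor polynomial $u$ of $q\circ F$ of degree $Lj$ satisfies $|u-q\circ F|\le1/8$ on the closed unit disc. Then $|u(1)|\ge7/8$, and von Neumann's inequality gives $\|u(T)\|\le3/8$.

The polynomial $p(z)=u(1-z)/u(1)$ thus belongs to $\mathcal P_{Lj}$ and satisfies $\|p(I-T)\|<1/2$. Its powers prove the lemma. □

**Theorem 3.1.** *Let $A\in\mathcal A$ and $r=\sqrt{\lambda_{\min}\lambda_{\max}}$. Then, for all $k$,*
$$\eta_k(A,r)\le2\exp(-ck\kappa^{-\gamma}). \tag{3.3}$$
*Under (2.5), $\gamma$ can be replaced by $\gamma_0$. If $\|K-mH\|\le M\lambda_{\min}$ for fixed $m,M>0$, it can be replaced by $\gamma_1$.*

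*Proof.* Put $\epsilon=\kappa^{-1/2}$ and $b=(\alpha_1+\alpha_2)/\alpha\in[\sqrt2,2]$. Then
$$T:=I-bB=(\alpha_2I-H)(\alpha_1I+H)^{-1}(\alpha_1I-S)(\alpha_2I+S)^{-1}.$$
For $\lambda,\tau>0$,
$$\Big|\frac{\alpha_1+\lambda}{\alpha_2-\lambda}\Big|^2\ge1+\frac{2r\lambda\cos\theta_1}{r^2+\lambda^2},\qquad
\Big|\frac{\alpha_2+i\tau}{\alpha_1-i\tau}\Big|^2\ge1+\frac{2r\tau\sin\theta_2}{r^2+\tau^2}.$$
The eigenvalues of $H/r$ and $K/r$ lie in $[c\epsilon,C/\epsilon]$, and $\cos\theta_1+\sin\theta_2\ge1$. As in the proof of Theorem 1.1, it follows that
$$\|T\|\le1-c\epsilon,\qquad\text{and hence}\qquad \|N\|\le C/\epsilon. \tag{3.4}$$

Take $D$ and $\zeta$ from Theorem 2.1. After adding a positive multiple of $e^{i\beta}$ to $\zeta$, we may assume that $\operatorname{Re}\zeta>0$ and that
$$Y=e^{-i\beta}(D^{-1}ND+\zeta I)\quad\text{satisfies}\quad W(Y)\subset1+\Sigma(0,\Theta).$$
Then $\|Y^{-1}\|\le1$ and $W(Y^{-1})\subset\Sigma(0,\Theta)$.

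Write $Y=Y_0^{1/2}(I+iZ)Y_0^{1/2}$, where $Y_0$ is the Hermitian part of $Y$ and $Z$ is Hermitian with $\|Z\|\le\tan(\Theta/2)$. The Hermitian part of $Y^{-1}$ is
$$Y_0^{-1/2}(I+Z^2)^{-1}Y_0^{-1/2}\ge\frac{\cos^2(\Theta/2)}{\|Y\|}\,I\ge c\epsilon I.$$
Furthermore,
$$Y^{-1}=e^{i\beta}D^{-1}F(T)D,\qquad F(t)=\frac{1-t}{b+\zeta(1-t)}.$$
The pole $1+b/\zeta$ lies outside the closed unit disc. Lemma 3.1, applied to $e^{i\beta}F$ with $\phi=0$ and $\Phi=\Theta$, gives (3.3). Under (2.5), the same argument applies with $\Theta_0$.

For the last assertion, let $T_0$ correspond to the matrix $(1+im)H$. Choose $\zeta$ and $F$ for that matrix, with $D=I$. Then
$$W(F(T_0))\subset\Sigma\big(\arctan m-\pi/4,\ |2\theta-\pi/2|\big).$$
The resolvent identity gives $\|T-T_0\|\le2M\epsilon$. Since $T$ and $T_0$ are contractions, the Taylor series of $F$ gives $\|F(T)\|\le C$ and $\|F(T)-F(T_0)\|\le C\epsilon$. Finally, for $x=(bI+\zeta(I-T))y$, (3.4) gives
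$$\operatorname{Re}x^*F(T)x=b\operatorname{Re}y^*(I-T)y+(\operatorname{Re}\zeta)\|(I-T)y\|^2\ge c\epsilon\|x\|^2 .$$
So Lemma 3.1 applies with $\Phi=|2\theta-\pi/2|$. □

For the lower bound we use Carleman's method [6], in the following form.

**Lemma 3.2.** *Fix $M$. Let $1/2\le\nu\le1$, $0<t_1\le t_2\le t_3$ and $2t_1\le t_3$. Suppose that a compact set $E$ contains a curve joining $|z|=t_1$ to $|z|=t_3$. Suppose also that, for $t_2<t<t_3$, every arc of $\{|z|=t\}\setminus E$ has angle at most*
$$\pi/\nu+M\big(\sqrt{t/t_3}+t_2/t\big).$$
*Then*
$$\delta_k(E)\ge\exp\big(-Ck\,(t_1/t_2)^{1/2}(t_2/t_3)^\nu\big).$$

*Proof.* For $p\in\mathcal P_k$, put $u=\log^+(|p|/\max_E|p|)$. We must bound $u(0)$, and may assume that it is positive. Let
$$y(s)=\Big(\int_0^{2\pi}u(e^{s+i\phi})^2\,d\phi\Big)^{1/2},\qquad s_j=\log t_j .$$
The function $u^2$ is subharmonic and has a locally Lipschitz gradient. Its Laplacian equals $2|\nabla u|^2$ almost everywhere. Therefore $y\ge u(0)$, $y'\ge0$, and almost everywhere
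$$yy''+y'^2=\int(u_s^2+u_\phi^2)\,d\phi .$$
By the Cauchy–Schwarz inequality, $y'^2\le\int u_s^2\,d\phi$. Hence $yy''\ge\int u_\phi^2\,d\phi$, and $y$ is convex.

Since $u$ vanishes on $E$, Wirtinger's inequality on the complementary arcs gives
$$y''\ge y/4\ \text{ on }(s_1,s_2),\qquad y''\ge(\nu^2-v(s))\,y\ \text{ on }(s_2,s_3),$$
where $v\ge0$ and $\int v\le C$. On these two intervals, respectively,
$$\big(\log(y'+y/2)\big)'\ge1/2,\qquad \big(\log(y'+\nu y)\big)'\ge\nu-v/\nu .$$
Integration and convexity yield
$$c\,(t_2/t_1)^{1/2}(t_3/t_2)^\nu u(0)\le y'(s_3)+\nu y(s_3)\le y(s_3+1).$$

The set $E$ contains a curve in $|z|\le t_3$ of diameter at least $t_3/2$, and hence of capacity at least $t_3/8$. The Bernstein–Walsh inequality then gives $y(s_3+1)\le Ck$. □

**Theorem 3.2.** *There are constants $C,\kappa_0$ such that, for $\kappa\ge\kappa_0$ and each $k\ge1$, some complex symmetric $A\in\mathcal A$ satisfies*
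$$\eta_k(A,r)\ge\exp(-Ck\kappa^{-\gamma})\quad\text{for every }r>0. \tag{3.5}$$
*With $\gamma_0$ in place of $\gamma$, the matrix $A$ can be taken diagonal.*

*Proof.* We first fix $r$ and construct a compact set $E$ with
$$\delta_k(E)\ge\exp(-Ck\kappa^{-\gamma}), \tag{3.6}$$
each point of which is an eigenvalue of $B$ for a complex symmetric block in $\mathcal A$ of order at most two.

The scalars $A=(1+im_1)\lambda$, $\lambda_{\min}\le\lambda\le\lambda_{\max}$, give the curve
$$z=\frac{\alpha(1+im_1)\lambda}{(\alpha_1+\lambda)(\alpha_2+im_1\lambda)},\qquad |z|\asymp\min(\lambda/r,\ r/\lambda). \tag{3.7}$$
If $r\notin(\lambda_{\min},\lambda_{\max})$, the moduli of its endpoints differ by a factor of order $\kappa$. Lemma 3.2 with $t_2=t_3$ then gives (3.6), even with exponent $1/2$.

Otherwise, let $\epsilon_1\le\epsilon_2$ be the two numbers $\lambda_{\min}/r$ and $r/\lambda_{\max}$. Then $\epsilon_1\epsilon_2=1/\kappa$ and $\epsilon_2\ge\kappa^{-1/2}$. After decreasing $s_0$ if necessary, the blocks of Theorem 2.2 belong to $\mathcal A$ whenever $C\epsilon_2\le s\le s_0$. Let $E$ be the union of (3.7) and the two curves $z_\varsigma(s)$ over this possibly empty range.

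Choose a small constant $t_3$ and a large constant $C_1$. Put $t_1=C_1\epsilon_1$ and $t_2=\min(C_1\epsilon_2,t_3)$. For large $\kappa$ we have $2t_1\le t_3$, and (3.7) joins the circles of radii $t_1$ and $t_3$. By (2.8), every circle of radius $t\in(t_2,t_3)$ meets $E$ at arguments $-\beta\pm\Theta/2+O(\sqrt t)$. Lemma 3.2 therefore applies with $\nu=2\gamma$, and
$$(t_1/t_2)^{1/2}(t_2/t_3)^\nu\le C\kappa^{-1/2}\epsilon_2^{\nu-1}\le C\kappa^{-\nu/2}.$$
This proves (3.6). By (3.1), finitely many blocks already supply such a set $E$.

Next we remove the dependence on $r$. The quantity $\delta_k$ is invariant under scaling of $E$. For each block, $(r+1/r)B$ extends continuously to $r\in[0,\infty]$, with nonsingular limits. At the two ends, the rescaled curve (3.7) is a radial segment whose endpoints have ratio $\kappa$, so (3.6) holds there too.

The value of $\delta_k$ on a finite family of nonzero points is continuous wherever it is positive. Indeed, at least $k+1$ of the points are then distinct, so the minimizing polynomials stay bounded under small perturbations. Thus, with $C$ doubled, the blocks chosen for one $r$ work in a neighbourhood of it. By compactness, finitely many blocks work for all $r$.

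Let $A$ be the direct sum of two copies of each of these blocks. For every $r$, the distinct eigenvalues $z_j$ of $B$ then have mutually orthogonal unit eigenvectors $v_j$. Apply (3.1) to $\Lambda(B)$ and take $v=\sum\sqrt{w_j}\,v_j$. This gives $\eta_k(A,r)\ge\delta_k(\Lambda(B))$, and (3.5) follows.

For the diagonal case, replace the blocks of Theorem 2.2 by the scalars $(1+im_j)rs$ and $(1+im_j)r/s$, $j=1,2$. Their values of $B$ have modulus of order $s$, and arguments
$$\varphi_j-\theta+O(s),\qquad \varphi_j+\theta-\pi/2+O(s).$$
The extreme limiting arguments are $-\beta\pm\Theta_0/2$. The rest of the proof is unchanged. □

Combining the two theorems with Lemma 2.1 answers our question.

**Corollary 3.1.** *Fix $m_1,m_2,\theta_1,\theta_2$, and let $\kappa\ge\kappa_0$ and $0<\mathrm{tol}\le1/2$. The least $k$ for which $\sup_{A\in\mathcal A}\inf_{r>0}\eta_k(A,r)\le\mathrm{tol}$ satisfies*
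$$k\asymp\kappa^{\gamma(\theta)}\log(1/\mathrm{tol}).$$
*This order is attained with $r=\sqrt{\lambda_{\min}\lambda_{\max}}$. The exponent is largest at $\theta=0$ and $\theta=\pi/2$, where it equals $\pi/(3\pi-2\Delta)$. Its unique minimizer is $\theta=\pi/4$, where*
$$\cos\Theta=\frac{1+m_1m_2-(\sqrt{m_2}-\sqrt{m_1})^2}{\sqrt{(1+m_1^2)(1+m_2^2)}}.$$
*On the subclass $HK=KH$, and on the subclass (2.5) with fixed $M\ge1$, the exact exponent is $\gamma_0(\theta)$.*

**Remark 3.1.** By (3.4), and by (3.7) at the two ends of the spectral interval, the best worst-case convergence factor $\rho$ of the stationary iteration satisfies $1-\rho\asymp\kappa^{-1/2}$ for every fixed phase. The dependence of the order on the phase therefore comes from the acceleration.

**Remark 3.2.** The value $\gamma_0(\pi/4)=\pi/(4\pi-2\Delta)$ is half the exponent in [7] for unpreconditioned normal matrices with spectrum in a sector of angle $\Delta$. So on commuting pairs, the phase $\pi/4$ takes the square root of the worst-case step count, and no other phase in $[0,\pi/2]$ does.

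Table 3.1: Values of the exponents.

| $(m_1,m_2)$ | $\gamma(0)=\gamma_0(0)$ | $\gamma(\pi/4)$ | $\gamma_0(\pi/4)$ |
|---|---|---|---|
| $m_1=m_2$ | 1/3 | 1/4 | 1/4 |
| $(1/2,\,2)$ | 0.386 | 0.293 | 0.279 |
| $(1,\,9)$ | 0.389 | 0.302 | 0.280 |
| $(1/4,\,4)$ | 0.433 | 0.338 | 0.302 |

## 4. Implementation Aspects

For the HSS preconditioner, Corollary 3.1 leads to the choice
$$\alpha=e^{i\pi/4}\sqrt{\lambda_{\min}\lambda_{\max}}. \tag{4.1}$$
It requires no estimate of $m_1$, $m_2$ or the spectrum of $S$. An error of a bounded factor in the modulus changes only the constants, because the interval $[\lambda_{\min},\lambda_{\max}]$ can be enlarged accordingly. The constants depend on $m_1$ and $m_2$, so (4.1) need not be the best choice for a particular matrix or for moderate $\kappa$.

The MHSS preconditioner also has $\theta=\pi/4$. It therefore has the same exponent as (4.1), which is strictly smaller than that of HSS with a real parameter.

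The matrices $\alpha P^{-1}A$ and $\alpha AP^{-1}$ are similar to $B$ through the two factors of $P$. For the modulus in (4.1), these factors have condition number $O(\sqrt\kappa)$. Hence (3.3) holds for left and right preconditioning with the prefactor $2$ replaced by $C\sqrt\kappa$. The proof of Theorem 3.2 applies to them unchanged.

All our counts assume exact solves with the two factors. Methods such as preconditioned MHSS [3] and HSS(0) [13] lie outside the family (2.1). They can take fewer outer steps, but may require solves with unshifted matrices whose condition number is of order $\kappa$.

## 5. A Model Problem

Let $L$ be the five-point Dirichlet matrix on the unit square, with diagonal entries $4$ and mesh size $h$. Let $Q$ be the centered difference matrix for $h(\partial_x+\partial_y)$. Fix $a\in\mathbb R$ and $w_1,w_2>0$, and consider
$$A=(1+i)(L+ahQ)+(w_1+iw_2)hI. \tag{5.1}$$
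This family contains the matrices of Experiment 2 in [14]. For $a=0$, it contains the complex symmetric example of [1,2].

**Theorem 5.1.** *For (5.1) with sufficiently small $h$,*
$$\eta_k(A,\sqrt h)\le2\exp(-ckh^{\gamma_1}).$$
*If $a=0$, then $\eta_k(A,r)\ge1/4$ for every $r>0$ and every $k\le ch^{-\gamma_1}$.*

*Proof.* The matrix $Q$ is real and skew-symmetric, so
$$H=L+w_1hI+iahQ,\qquad K=L+w_2hI-iahQ.$$
A centered difference is an average of two one-sided differences, which gives $\|Qx\|^2\le2x^*Lx$. Therefore
$$|ah\,x^*Qx|\le\tfrac12x^*Lx+a^2h^2\|x\|^2.$$
For small $h$, both $H$ and $K$ thus lie between constant multiples of $L+hI$. So (1.2) holds with fixed $m_1,m_2$, and with $\lambda_{\min}=h/C_0$ and $\lambda_{\max}=C_0$ for a constant $C_0$. Since $\|K-H\|\le Ch$, the upper bound follows from the last assertion of Theorem 3.1.

Now let $a=0$. Then $B$ is normal, with eigenvalues $z(t)$, $t\in\Lambda(L)$, where
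$$z(t)=\frac{\alpha\,[(1+i)t+(w_1+iw_2)h]}{(\alpha_1+t+w_1h)(\alpha_2+it+iw_2h)}.$$
Let $E=z([h,1])$. For $h\le t\le1$, we have $|z|\asymp\min(t/r,r/t)$ and $|z'|\le C|z|/t$. If $h<r<1$, then also
$$\arg z(t)=\begin{cases}\pi/4-\theta+O(t/r+h/t),&t\le r,\\ \theta-\pi/4+O(r/t),&t\ge r.\end{cases}$$
Let $\epsilon_1\le\epsilon_2$ be the numbers $h/r$ and $r$. Both error terms are $O(|z|+\epsilon_2/|z|)$. Lemma 3.2 now applies exactly as in the proof of (3.6), with $\kappa=1/h$ and $\nu=2\gamma_1$. The case $r\notin(h,1)$ is again covered by taking $t_2=t_3$. Hence
$$\delta_k(E)\ge\exp(-Ckh^{\gamma_1})\ge1/2\qquad\text{for }k\le ch^{-\gamma_1}.$$

It remains to pass from $E$ to the spectrum. The eigenvalues of $L$ are $\mu_j+\mu_l$, where $\mu_j=4\sin^2(j\pi h/2)$ and $1\le j,l<1/h$. With $\mu_0=0$, we have $\mu_{j+1}-\mu_j\le C(h\sqrt{\mu_j}+h^2)$. Given $t\in[h,1]$, take the largest $\mu_j\le t$, and then the smallest $\mu_l>t-\mu_j$. This gives
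$$0<\mu_j+\mu_l-t\le Ch^{3/2}t^{1/4}\le Ch^{3/4}t.$$
So the eigenvalues of $L$ in $[h,1]$ are $Ch^{3/4}$-dense in the variable $\log t$. Every point of $E$ is therefore joined to an eigenvalue of $B$ by a subarc of length at most $Ch^{3/4}\max_E|z|$. Also $\operatorname{cap}E\ge c\max_E|z|$, because $\max_E|z|/\min_E|z|\ge ch^{-1/2}$.

Pommerenke's inequality [15] states that, for a continuum $E$ and a polynomial $p$ of degree at most $k$,
$$\max_E|p'|\le\frac{e\,k^2}{2\operatorname{cap}E}\max_E|p|.$$
It follows that $\max_{\Lambda(B)}|p|\ge(1-Ck^2h^{3/4})\max_E|p|$. Since $\gamma_1\le1/3$, we have $k^2h^{3/4}=O(h^{1/12})$. Thus $\delta_k(\Lambda(B))\ge1/4$ for small $h$, and (3.1) finishes the proof. □

For $a=0$, GMRES with the best real HSS parameter therefore needs order $h^{-1/3}$ steps to gain one digit from the worst initial residual. With $\alpha=e^{i\pi/4}\sqrt h$, it needs order $h^{-1/4}$ steps.

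The complex parameters in [14, Table 4.5] have phases between about $72^\circ$ and $87^\circ$. If held fixed as $h\to0$, these phases give exponents $\gamma_1$ between about $0.29$ and $0.33$. They improve on the real parameter, but do not reach the exponent $1/4$.
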